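# The Expressivity of Fixed-Precision Transformers under Stochastic Rounding: From Finite Languages to Probabilistic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which languages a Transformer decoder can recognize when its precision is fixed and it has no positional encoding. These decoders have been claimed to recognize only finite and co-finite languages, however long they decode. Later work identified the star-free languages as the limit of deterministic left-to-right attention.

We give an exact characterization for stochastic rounding with a fixed number of random bits. For every space-constructible $s(n)>n$, decoders with $2^{O(s(n))}$ decoding steps recognize exactly the bounded-error probabilistic space class $\mathrm{BPSPACE}(s)$. Thus $2^{\mathrm{poly}(n)}$ steps give exactly PSPACE, and computable step budgets give exactly the decidable languages. The upper bound holds at every depth. The lower bound holds in bf16 and fp32, with two single-head layers and constant attention scores. The exponential cost is necessary.

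We also show that the finite/co-finite bound holds under upward rounding and under ideal stochastic rounding, and that it fails under the default IEEE 754 rule.

## 1. Introduction

The expressivity of Transformers depends on their arithmetic. With unbounded precision they are Turing complete (Pérez et al., 2021). At the other extreme is the manuscript *The Expressivity of Fixed-Precision Transformers without Positional Encoding*, cited here as [A]. Its Theorem 5.2 states that fixed-precision decoders with no positional encoding (NoPE) and finite attention scores recognize exactly the finite and co-finite languages, for any number of decoding steps. The argument is that the softmax denominator overflows on long inputs.

That argument depends on the rounding rule, because a rounded sum may stop growing before it overflows. Under other numerical conventions, Li & Cotterell (2025) obtain the $\mathcal R$-trivial languages and Nowak et al. (2026) obtain the star-free languages. All of these models are finite automata.

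We keep the architecture and decoding protocol of [A] and treat the rounding rule as a parameter. Our main subject is *stochastic rounding with $r$ random bits*, written $\mathrm{SR}_r$. Computing a result in fp32 and converting it stochastically to bf16 is the case $r=16$.

Table 1. Fixed-precision NoPE decoders with left-to-right summation. Bold entries are proved here. † Nowak et al. (2026), for one forward pass with normalization after summation; tight under their free-wiring assumption.

| Rounding | Decoding steps | Languages |
| --- | --- | --- |
| Upward, or ideal stochastic | nondecreasing | **only finite or co-finite** (§ 6.1) |
| To nearest | one | star-free† |
| $\mathrm{SR}_r$ | $2^{O(s(n))}$, $s(n)>n$ | **exactly BPSPACE($s$)** (§ 5) |
| $\mathrm{SR}_r$ | $2^{\mathrm{poly}(n)}$ | **exactly PSPACE** |
| $\mathrm{SR}_r$ | computable | **exactly the decidable languages** |
| $\mathrm{SR}_r$ | unlimited | **exactly the recursively enumerable languages** |

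The characterization rests on three facts.

- A rounded sum has finitely many values, but its *distribution* can hold unboundedly many bits. Within $t$ steps, only $O(\log(n+t))$ of them matter (§ 5.1).
- By generating tokens, a decoder can move this distribution in arbitrarily small steps. It can thereby read and rewrite $s$ bits in $2^{O(s)}$ steps (§ 5.2).
- When no positive term is absorbed with certainty, the denominator overflows and this memory becomes inaccessible (§ 6.1).

## 2. Related Work

### 2.1. Transformer Models and Expressivity

**Formal languages.** Yang et al. (2024) characterize masked hard attention by the star-free languages. Li & Cotterell (2025) characterize an idealized fixed-precision soft attention by temporal logic with only the past operator. The closest work is Nowak et al. (2026), who describe a head by one accumulator for each possible query. Our upper bound uses their description, with distributions in place of accumulator values.

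**Decoding steps.** Merrill & Sabharwal (2024) relate decoding steps to time and space at logarithmic precision. Li & Wang (2025) obtain universality at constant bit size, using a window and a positional encoding adapted to the space bound. Li, Mao & Teng (2026) remove the positional encoding, using a sliding window and logarithmic precision. Our construction has no window, no positional encoding and no growth in precision.

### 2.2. Randomized Arithmetic and Probabilistic Automata

**Stochastic rounding.** Croci et al. (2022) survey the subject. The rule $\mathrm{SR}_r$ is the bias-corrected rule SRC of Fitzgibbon & Felix (2025), with ties to even. Chatelain & de Oliveira Castro (2026) study stochastic rounding in Transformer inference by emulation.

**Computing with coins.** Our proof borrows several classical ideas. Rabin (1963) stores a word in an acceptance probability. Freivalds (1981) compares small probabilities by racing coins. Mossel & Peres (2005) build new coins from old ones with finite automata. We also use small-step averaging (Robbins & Monro, 1951), majority amplification (von Neumann, 1956) and counter machines (Minsky, 1967).

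A fixed automaton cannot distinguish arbitrarily close biases (Hellman & Cover, 1970). Our construction overcomes this obstacle by making rounded sums serve as *rewritable* coins.

## 3. Preliminaries

### 3.1. Language Classes

**Definition 3.1.** $\mathrm{BPSPACE}(s)$ is the class of languages decided with error at most $1/3$ by a Turing machine with fair coins that uses $O(s(n))$ cells and halts on every sequence of coin flips.

Repetition reduces the error to any positive constant. For space-constructible $s(n)\ge\log n$,

$$\mathrm{DSPACE}(s)\subseteq\mathrm{BPSPACE}(s)\subseteq\mathrm{DSPACE}(s^2).\tag{1}$$

The second inclusion is due to Borodin, Cook & Pippenger (1983).

### 3.2. Floating-Point Numbers and Rounding

Let $\mathbb D_p$ be a $p$-bit binary format with $m$ significant bits, counting the leading bit, and exponents from $1-E$ to $E$. It includes subnormals, $\pm\inf$ and nan, with their IEEE 754 meaning. In the normal range, consecutive numbers in $[2^k,2^{k+1}]$ are separated by a *gap* of $2^{k+1-m}$.

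**Definition 3.2.** The rule $\mathrm{SR}_r$ returns representable results exactly. Otherwise, let the exact result $x>0$ lie between the neighbors $x^-<x^+$, and put $f=(x-x^-)/(x^+-x^-)$. The rule returns $x^+$ with probability

$$2^{-r}\lfloor 2^rf\rceil$$

and $x^-$ otherwise. Here $\lfloor\cdot\rceil$ is the nearest integer, with ties to even. Negative results are treated symmetrically, and each operation uses fresh random bits. The neighbor above the largest finite number is taken to be $2^{E+1}$; it and all larger results become $+\inf$.

*Ideal stochastic rounding* is the same rule with probability $f$.

Throughout, put

$$u=2^r,\qquad S=2^{m+r},\qquad H=2S^2 .$$

The gap just below $S$ is $u$, and the gap just above it is $2u$. We use three properties of $\mathrm{SR}_r$.

- **(R1)** Suppose $x$ lies in a gap of length $g$, at distance $ig/u$ from one end, with $i$ an integer. Then it is rounded to the other end with probability $i/u$.
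- **(R2)** If that distance is at most $g/(2u)$, then $x$ is rounded to the near end with certainty. We say that the difference is *absorbed*.
- **(R3)** Let $V$ be a power of two, with $V$ and $SV$ in the normal range. A running sum of terms from $[0,V]$ never exceeds $SV$.

Property (R3) follows from (R2), since the gap above $SV$ is $2uV$.

## 4. Transformer Decoder

### 4.1. Transformer Decoder

The vocabulary is $\Sigma\cup\mathbb V$, where $\mathbb V$ is a finite set of special tokens containing $\langle\mathrm{sep}\rangle$. A decoder consists of a token embedding, a fixed number of layers and a linear output map. Each layer has causal attention and a ReLU feed-forward network, both with residual connections.

Queries, keys and values are affine functions of the hidden state. At position $i$, a head computes

$$e_j=\exp(q_i\cdot k_j),\qquad Z_i=\bigoplus_{j\le i}e_j,\qquad o_i=\bigoplus_{j\le i}(e_j\oslash Z_i)\otimes v_j.\tag{2}$$

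Every operation is rounded, and both sums run from left to right. Any scaling of the scores is included in the query map.

### 4.2. Autoregressive Token Generation

On input $w$ of length $n$, the prompt is $w\langle\mathrm{sep}\rangle$. Each decoding step appends the token with the largest logit, with a fixed convention for ties and nan. Keys and values are computed once and cached. The sums in (2) are evaluated anew at every position.

### 4.3. The Language Recognized by a Decoder

**Definition 4.1.** Fix accept tokens $F\subseteq\mathbb V$ and a budget $t:\mathbb N\to\mathbb N\cup\{\infty\}$. A decoder *recognizes $L$ with budget $t$* if its probability of generating a token of $F$ within $t(|w|)$ steps is at least $2/3$ for $w\in L$ and at most $1/3$ for $w\notin L$.

For deterministic rounding this is [A, Definition 4.3].

### 4.4. Summary of Constraints

The format, dimensions, vocabulary and parameters do not depend on $n$. There is no positional encoding, and decoding is greedy. Following [A, Assumption 5.1], we call a decoder *infinity-free* if all scores $q_i\cdot k_j$ that occur are finite.

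Our upper bounds also allow several heads and position-wise operations such as layer normalization. Our constructions use neither.

## 5. Main Result 1: Exact Expressivity under Stochastic Rounding

In this section the rounding rule is $\mathrm{SR}_r$. The lower bound needs a sufficient exponent range.

**Assumption 5.1** (Admissible Arithmetic)**.** We have $r\ge2$ and $4m+3r+6\le 2E\le 2^m$.

This holds for bf16 ($m=8$, $E=127$) when $2\le r\le72$, and for fp32 ($m=24$, $E=127$) when $2\le r\le50$.

**Theorem 5.2** (Decoding Steps and Probabilistic Space)**.** *Fix an arithmetic satisfying Assumption 5.1, and let $s(n)>n$ be space-constructible.*

1. **(upper bound)** *If any decoder recognizes $L$ with a budget $t(n)\le2^{O(s(n))}$ that is computable in space $O(s(n))$, then $L\in\mathrm{BPSPACE}(s)$.*
2. **(lower bound)** *Every $L\in\mathrm{BPSPACE}(s)$ is recognized with budget $2^{cs(n)}$, for some integer $c$, by an infinity-free decoder with two single-head layers and constant queries and keys.*

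**Corollary 5.3.** *In the same arithmetic:*

1. *The budgets $2^{P(n)}$, with $P$ a polynomial over $\mathbb N$, give exactly PSPACE.*
2. *Finite computable budgets give exactly the decidable languages. The budget $t=\infty$ gives exactly the recursively enumerable languages.*
3. *For each $k\ge1$, the budgets $2^{c(n+1)^{2k+1}}$, $c\in\mathbb N$, give strictly more languages than the budgets $2^{c(n+1)^k}$, $c\in\mathbb N$.*
4. *Some language is recognized with budget $2^{O(n)}$, but by no decoder with budget $2^{o(n)}$.*

We prove the two bounds in § 5.1 and § 5.2, and the corollary in § 5.3.

### 5.1. Proof of the Upper Bound

**Lemma 5.4.** *For every decoder there is a randomized algorithm with the following property. Given $n$ and a finite $t$, it reads a word of length $n$ once from left to right, uses $O(\log(n+t+2))$ bits and always halts. Its acceptance probability is within $1/100$ of the probability that the decoder accepts within $t$ steps.*

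*Proof.* Position-wise computations have finitely many inputs and dyadic outcome probabilities, so they can be simulated exactly in constant space. It remains to sample the head outputs without storing the cache.

Fix a head, a possible query $q$, and a guess $\delta\in\mathbb D_p$ for the denominator. Define a Markov chain whose state is a pair (partial denominator, partial output vector), initially zero. On reading $(k,v)$, it draws the rounded value $e$ of $\exp(q\cdot k)$. It then adds $e$ to the first component and $(e\oslash\delta)\otimes v$ to the second.

The state space is finite. Given the cached keys and values, the distribution after position $i$ satisfies

$$\pi^{(i)}_{q,\delta}=\pi^{(i-1)}_{q,\delta}\,M_{q,\delta,k_i,v_i},$$

where the $M$'s form a fixed finite family of dyadic stochastic matrices.

Run the chain for $q=q_i$ with the random bits of the true evaluation of (2). Its first component ends at $Z_i$, whatever $\delta$ is. If $Z_i=\delta$, its second component ends at $o_i$. Hence, conditionally on everything computed before this evaluation,

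$$\Pr[o_i=o]=\sum_\delta\pi^{(i)}_{q_i,\delta}(\delta,o).\tag{3}$$

The algorithm stores the finitely many vectors $\pi_{q,\delta}$ of all heads, with $b$ bits per entry. After each update it rounds entries down and assigns the lost mass to one fixed entry. Stochastic matrices do not increase $\ell_1$ distances, so the error after $i$ updates is $O(i2^{-b})$.

At each position, the algorithm processes the layers in order. It samples (3) by comparing $b$ random bits with the cumulative sums, using a default outcome if the total mass falls short. Each sample has total variation error $O(i2^{-b})$.

Over at most $N=n+t+1$ positions, the algorithm and the decoder can therefore be coupled to agree except with probability $O(N^22^{-b})$. Take $b=2\lceil\log_2N\rceil+O(1)$. $\square$

For Theorem 5.2(1), compute $t(n)$ and run this algorithm in space $O(s(n))$. Its error is at most $1/3+1/100$. A majority vote over a constant number of runs reduces the error below $1/3$.

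### 5.2. Proof of the Lower Bound

We first show that a decoder can run a finite controller that appends numbers to columns and samples their sums. We then turn columns into rewritable coins, and coins into counters.

**Column machines.** A *column machine* has finitely many states and a table with a fixed number of columns. Write the prompt as $x_1\cdots x_{n+1}=w\langle\mathrm{sep}\rangle$. The table starts with $n+1$ rows. Row $i$ depends only on $x_i$ and on whether $i=1$.

On entering a state, the machine appends a row determined by that state. The state has either one successor, or a test $(c,\theta)$ and two successors. The test sums column $c$ from the top under $\mathrm{SR}_r$, with fresh randomness and unbounded exponents. It yields *heads* if the result is less than $\theta$.

We require that:

- entries and thresholds are integers with at most $m$ significant bits;
- entries of the prompt rows lie in $[0,S]$;
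- entries, thresholds and all possible rounded partial sums have absolute value at most $2^mH$.

We call a test a *coin*, and its probability of heads its *bias*. The bias is a function of the current table. Appending zeros to a column does not change it.

**Lemma 5.5.** *Every column machine is simulated step for step, after a constant delay, by an infinity-free decoder with two single-head layers and constant queries and keys. The two runs can be coupled to agree forever with probability at least $0.99$.*

*Proof.* The special tokens are $\langle\mathrm{sep}\rangle$, the states of the machine, and $N_0$ idle tokens whose rows are zero. After $\langle\mathrm{sep}\rangle$, the decoder generates the idle tokens in order and then the initial state. The constant $N_0$ is chosen below.

Put $\kappa=2^{1-E}$ and $G=2^mHS=2^{4m+3r+1}$. By Assumption 5.1, the interval $[\kappa,2\kappa G]$ lies in the normal range.

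**Embedding layer.** There is an indicator coordinate $\chi_\tau$ for each token $\tau$. All other coordinates start at zero, and each sublayer writes to unused ones.

**First attention layer.** We detect position 1 using the overflow mechanism of [A]. Let $\Omega$ be the largest finite number. The interval $[E\ln2,\ln\Omega]$ has length greater than $1/2$ and lies below $E\le2^{m-1}$. It therefore contains a representable multiple $\sigma$ of $1/2$.

Let all scores equal $\sigma$ and all values equal $1$. Then every $e_j$ lies in $[2^E,\Omega]$. At position 1 the output is $e_1/e_1=1$. At later positions the denominator is $+\inf$ and the output is $0$. Call this output $\phi$.

**First feed-forward network.** For each $\tau\in\Sigma\cup\{\langle\mathrm{sep}\rangle\}$, compute $\mathrm{ReLU}(\chi_\tau+\phi-1)$ and $\mathrm{ReLU}(\chi_\tau-\phi)$. Together with the indicators of the other tokens, these form an exact one-hot code for the row at the current position.

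**Second attention layer.** Let all scores be $0$, and let the value be $\kappa S$ times the row. This is computed exactly from the one-hot code.

The denominator is a sum of ones. By (R3) it never exceeds $S$. While it is below $S$, each term increases it by at least $1$ with probability at least $1/u$. Thus

$$\Pr[Z_i\ne S]\le\Pr[\mathrm{Bin}(i,1/u)<S].$$

The right side is summable in $i$. Choose $N_0$ so that its sum over $i>N_0$ is at most $1/100$.

When $Z_i=S$, the terms of $o_i$ are exactly $\kappa$ times the rows. Their summation uses bits independent of those used for $Z_i$. So each coordinate $o_{i,c}$ is $\kappa$ times a fresh sample of the sum of column $c$.

At $\langle\mathrm{sep}\rangle$ and at idle positions, the terms lie in $[0,\kappa S^2]$ whatever $Z_i$ is. By (R3), the output is then at most $\kappa S^3$. In both cases $|o_{i,c}|\le\kappa G$.

**Second feed-forward network.** For each state $\tau$ with a test $(c,\theta)$, compute

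$$h_\tau=\mathrm{ReLU}\Big(\kappa\theta\,\chi_\tau-\kappa G\sum_{\tau'\ne\tau}\chi_{\tau'}-o_{i,c}\Big).$$

At most two terms are nonzero. If the current token is not $\tau$, then $h_\tau=0$. If it is $\tau$, then $h_\tau\ge\kappa$ on heads and $h_\tau=0$ on tails, because column sums are integers.

**Output layer.** For a state $\tau$ with a test, add $h_\tau$ to the logit of its heads successor and $(\kappa/2)\chi_\tau$ to the logit of its tails successor. For a token with a single successor, add $\chi_\tau$ to the logit of that successor. The correct successor has the unique largest logit. Let $F$ consist of the accepting state. $\square$

**Basic coins.** Consider a column containing $2^m$ followed by $j$ ones. By (R1), its sum is still $2^m$ with probability $2^{-j}$. The threshold $2^m+2$ therefore gives a coin of bias $2^{-j}$. We use three such columns:

- a *fair coin*;
- a *length coin* of bias $2^{-n}$, filled by the prompt rows;
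- a *clock*, which starts like the length coin and whose bias is halved by a *tick*, that is, by appending a one.

We also use a *timer*. After $S-u$ followed by $j$ ones, the sum is below $S$ with probability

$$z_j=(1-1/u)^j,$$

and otherwise equals $S$. Appending $H,-H,S-u$ resets $j$ to zero, because $H$ absorbs the old sum.

**Reading the input.** The decoder cannot generate tokens while it reads the prompt. The input must therefore be recorded with one addition per letter in each column.

For each $a\in\Sigma$, use a column whose first entry is $S-u$. For $i\ge2$, its entry in prompt row $i$ is $3$ if $x_i=a$ and $1$ otherwise. Write the biases for the thresholds $S$ and $S+2u$ as $A_au^{-n}$ and $C_au^{-n}$. Further columns, with a $0$ or $1$ in the first row and zeros elsewhere, reveal $x_1$ with certainty.

**Lemma 5.6.** *The numbers $A_a$ and $C_a$ are integers. Given these numbers, $x_1$ and $n$, the word $w$ can be recovered with $O(n+1)$ additions, subtractions, and multiplications and divisions by constants.*

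*Proof.* After $i$ entries beyond the first, let

$$A=u^i\Pr[\text{sum}=S-u],\qquad C=u^i\Pr[\text{sum}\le S].$$

Initially $A=C=1$, and the sum never decreases. From $S-u$, the entries $1$ and $3$ move it to $S$ with probabilities $1/u$ and $3/u$. From $S$, they move it upward with probabilities $\lfloor1/2\rceil/u=0$ and $\lfloor3/2\rceil/u=2/u$. The two entries therefore act by

$$(A,C)\mapsto\big((u-1)A,\;uC\big),\qquad (A,C)\mapsto\big((u-3)A,\;(u-2)C+2A\big).$$

Both maps are injective. Since $4\mid u$, the number $A$ is always odd, and $C$ is even for $i\ge1$.

Consequently, for $i\ge2$, we have $C\equiv0\pmod4$ if the last entry was $1$ and $C\equiv2\pmod4$ if it was $3$. We can thus identify the last entry and undo it. At $i=1$, the entry is identified by whether $A=u-1$ or $A=u-3$. $\square$

**Rewritable coins.** A *register* is a column whose sum, between operations, is always $0$ or $H$. Its bias $y$, for the threshold $H$, is the probability of $0$. The next lemma changes $y$ by an arbitrarily small amount, although the entries come from a finite set.

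**Lemma 5.7.** *Let $c_i=2^{i-m}H$ for $0\le i\le2m$, and let $W_j$ be the sequence*

$$S-2u,\ \underbrace{1,\dots,1}_{j},\ -S,\ c_0,\,-c_0,\ c_1,\,-c_1,\ \dots,\ c_{2m},\,-c_{2m}.$$

*Adding $W_j$ to $-H$ gives $-H$. Adding $W_j$ to $0$ gives $-H$ with probability $\lambda_j=2^{-2m}z_j/u$, and gives $0$ otherwise.*

*Proof.* Start at $-H$. Both adjacent gaps have length at least $2^{-m}H=2uS$. The first $j+2$ entries have absolute value at most $S$, so they are absorbed. Next, $c_i$ and $H$ are powers of two within a factor $2^m$ of each other. Hence $c_i-H$ is representable, and each pair $c_i,-c_i$ returns exactly to $-H$.

Now start at $0$. The first entry gives $S-2u$. Each one raises the sum by $u$ with probability $1/u$, until the sum reaches $S$ and stays there. After the entry $-S$, the sum is $-2u$ with probability $z_j$. Otherwise it is $-u$ or $0$.

Let $g_i=2^{-m}c_i$ be the gap just below $c_i$. Then $g_0=2u^2$ and $g_{2m}=H$. Every pair $c_i,-c_i$ fixes $0$.

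The pair $c_0,-c_0$ sends $-u$ to $0$, by (R2). By (R1), it sends $-2u$ to $-g_0$ with probability $1/u$ and to $0$ otherwise. For $i\ge1$, the pair $c_i,-c_i$ sends $-g_{i-1}=-g_i/2$ to $-g_i$ or $0$, each with probability $1/2$. Multiplying these probabilities gives $\lambda_j$. $\square$

Appending $-H,W_j,H$ to a register changes its bias to $y+\lambda_j(1-y)$. By symmetry, appending the negative of $W_j$ changes it to $(1-\lambda_j)y$. So, for a bit $b$, the machine can perform the update

$$y\leftarrow(1-\lambda_j)\,y+\lambda_jb.\tag{4}$$

All columns introduced so far obey the size requirements of a column machine, and we will need no other kinds.

A *source* is a finite-state subroutine that flips coins without changing their biases and returns a bit. Successive calls return independent bits with a common mean.

**Lemma 5.8** (Assignment)**.** *There is $\varepsilon_0>0$, depending only on the arithmetic, with the following property. Suppose a source of mean $\varepsilon\in(0,\varepsilon_0]$ takes $O(1)$ steps, and a source of mean $\mu$ takes $T$ expected steps. Suppose neither uses the timer or the register $Y$. Then a finite-state subroutine changes the bias $y$ of $Y$ so that*

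$$\Pr\big[|y-\mu|>\varepsilon\big]\le\varepsilon.$$

*It changes no other bias except the timer's, and takes $O((T+\varepsilon^{-12})\varepsilon^{-12})$ expected steps.*

*Proof.* Put $\beta=\varepsilon^4$. Twelve calls to the first source give a coin of bias $\beta^3$.

*Choosing the step size.* The controller cannot count the ones in $W_j$, so it chooses their number $J$ at random. It resets the timer, appends the entries that precede the ones, and repeats the following round:

> Flip the $\beta^3$-coin, and stop on heads. Otherwise flip the timer three times. If all three flips are heads, append a one to the timer and the next (suitably signed) one to $Y$.

It then appends the remaining entries. The expected number of rounds is $\beta^{-3}$.

Given that the count reaches $j$, the process stops there with probability

$$\frac{\beta^3}{\beta^3+(1-\beta^3)z_j^3}.$$

This is at most $(\beta/z_j)^3$, and it is at least $1/2$ if $z_j\le\beta$. The first $j$ with $z_j\le\beta$ has $z_j\ge\beta/2$. Therefore

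$$\mathbb E z_J\ge\frac\beta4,\qquad \mathbb E z_J^2\le\beta^2+\sum_{j:\,z_j>\beta}\frac{\beta^3}{z_j}\le(1+u)\beta^2.$$

Writing $\lambda=\lambda_J$, we obtain $\bar\lambda:=\mathbb E\lambda=\Omega(\beta)$ and $\mathbb E\lambda^2=O(\beta^2)$.

*Averaging.* Repeat the following: draw $b$ from the second source, perform (4) with a fresh $J$, and flip the $\beta^3$-coin, stopping on heads. In each iteration $y$, $b$ and $\lambda$ are independent, and the new bias $y'$ satisfies

$$y'-\mu=(1-\lambda)(y-\mu)+\lambda(b-\mu).$$

The cross term of the square has mean zero. Hence the mean squared error $d_i$ after $i$ iterations satisfies $d_{i+1}\le(1-\bar\lambda)d_i+\mathbb E\lambda^2$, and so

$$d_i\le(1-\bar\lambda)^i+\mathbb E\lambda^2/\bar\lambda .$$

The number of iterations is independent of the updates, has mean $\beta^{-3}$, and takes each value with probability at most $\beta^3$. The final mean squared error is therefore at most

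$$(\beta^3+\mathbb E\lambda^2)/\bar\lambda=O(\beta).$$

By Markov's inequality, $\Pr[|y-\mu|>\varepsilon]=O(\varepsilon^2)$. This is at most $\varepsilon$ when $\varepsilon_0$ is small enough. The time bound follows by multiplying expectations. $\square$

**Counter programs.** A *counter program* has finitely many counters with values in $\mathbb N$, initially zero, and knows $x_1$. With $X,Y$ distinct counters, its instructions are:

- assign $X\leftarrow0$, $X\leftarrow Y$ or $X\leftarrow Y+1$;
- load one of the numbers $2^n$, $A_a$, $C_a$ into $X$;
- branch on $X\le Y$, or on a fair coin;
- tick, accept or reject.

Its *level* $\ell$ is $n$ plus the number of ticks so far. The program is *paced* if, for some integer $k\ge r$, the following holds on every run. When the $i$-th instruction is executed at level $\ell$, the number $i$ and all counter values before and after it are less than $2^{k(\ell+1)}$.

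**Lemma 5.9.** *Let $M$ be a one-tape probabilistic Turing machine that never repeats a configuration during a run. Some paced counter program has the same acceptance probability as $M$, halts whenever $M$ does, and ticks once for each cell that $M$ visits.*

*Proof.* Addition, subtraction, and multiplication and division with remainder by constants are loops of length linear in the numbers involved. The program recovers $n$ from $2^n$, and recovers $w$ by Lemma 5.6. This takes $2^{O(n+1)}$ instructions, on numbers at most $2^{O(n+1)}$.

It stores the tape on the two sides of the head as two numbers in a fixed base. It simulates each move by the operations above, and ticks before the first visit to each cell.

At level $\ell$, at most $\ell$ cells hold input or have been visited. The counter values and the cost of a move are therefore $2^{O(\ell+1)}$. Since no configuration repeats, so is the number of moves made so far. $\square$

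**Lemma 5.10.** *Every paced counter program is simulated by a column machine whose whole run, finite or infinite, is correct with probability at least $0.99$. If the level never exceeds $\ell^*$, then with probability at least $0.98$ the run is correct and reaches its verdict within $2^{O(\ell^*+1)}$ steps.*

*Proof.* The machine starts with a large constant number $\ell_0$ of extra ticks. At level $\ell$, put

$$B=2^{k(\ell+\ell_0)},\qquad\varepsilon=B^{-5}.$$

Any fixed power of $1/B$ is the mean of a conjunction of constantly many clock flips. Choose $\ell_0$ so that $B_0=2^{k\ell_0}$ satisfies $B_0\ge1000$ and $B_0^{-5}\le\varepsilon_0$. If $B_i$ is the value of $B$ at instruction $i$, then $B_i\ge\max(i,B_0)$. Hence

$$\sum_{i\ge1}B_i^{-2}\le2/B_0.\tag{5}$$

We represent a counter value $v$ by a register whose bias $y$ satisfies

$$|1/y-(v+1)|\le1/8.\tag{6}$$

An empty register has $y=1$ and represents $0$ exactly.

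We combine sources by a *race*. Given sources of means $P$ and $P'$, repeatedly choose one of them by a fair coin and call it, until a call returns $1$. Return $1$ if that call was to the first source, and $0$ otherwise. The result, $\mathrm{race}(P,P')$, has mean $P/(P+P')$ and takes $2/(P+P')$ expected rounds.

*Assignments and loads.* Apply Lemma 5.8 to the register of $X$ with the following source, where $y$ is the bias of $Y$. A source of mean $u^{-n}$ is a conjunction of $r$ flips of the length coin.

| Instruction | Source | $1/\mu$ |
| --- | --- | --- |
| $X\leftarrow0$ | the constant $1$ | $1$ |
| $X\leftarrow Y$ | one flip of $Y$ | $1/y$ |
| $X\leftarrow Y+1$ | $\mathrm{race}(y,1)$ | $1/y+1$ |
| $X\leftarrow2^n$ | $\mathrm{race}(2^{-n},1)$ | $2^n+1$ |
| $X\leftarrow N\in\{A_a,C_a\}$ | $\mathrm{race}(u^{-n},Nu^{-n})$ | $N+1$ |

In each case $\mu\ge1/(2B)$. Except with probability $\varepsilon$, the new bias $y'$ is within $\varepsilon$ of $\mu$. Then $y'\ge1/(4B)$ and

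$$|1/y'-1/\mu|\le8B^2\varepsilon=8B^{-3}.$$

The table shows that an error inherited from $Y$ is not amplified. So the largest error in (6) grows by at most $8B_i^{-3}$ at instruction $i$. By (5), it stays below $1/8$.

*Comparisons.* Let $X,Y$ have biases $x,y$. The source $\mathrm{race}(y,1-y/2)$ has mean $\nu$ with $1/\nu=1/y+1/2$. Its second argument is the negation of the conjunction of a fair flip and a flip of $Y$. The source $\mathrm{race}(x,\nu)$ then has mean

$$\mu=\frac{1/y+1/2}{1/x+1/y+1/2}.$$

By (6), $\mu\ge1/2+1/(32B)$ if $X\le Y$, and $\mu\le1/2-1/(32B)$ otherwise.

Assign this source to a scratch register. Then repeatedly assign the majority of three flips of that register to a second scratch register, and exchange their roles. After each round, stop with probability $B^{-3}$. Finally, flip the current scratch register and branch on the result.

By symmetry, assume $\mu>1/2$. Suppose that all these assignments are accurate to within $\varepsilon$, and write the scratch bias as $1/2+d$. Initially $d\ge1/(64B)$. Majority maps $d$ to $\frac32d-2d^3$, which is at least $\frac{11}8d$ for $d\le1/4$. Since $\varepsilon\le d/8$, each round multiplies $d$ by at least $5/4$ until $d\ge1/4$. This takes at most $B$ rounds.

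From then on, the probability $h\le1/4$ of tails satisfies

$$h'\le3h^2+\varepsilon\le\tfrac34h+\varepsilon\le\tfrac14 .$$

After $B$ or more further rounds, $h\le(3/4)^B+4\varepsilon\le B^{-2}$.

The loop stops before round $2B$ with probability at most $2B^{-2}$. The expected number of assignments is $B^3+1$, so some assignment is inaccurate with probability at most $(B^3+1)\varepsilon\le2B^{-2}$. The comparison therefore fails with probability at most $5B^{-2}$.

*Total error and time.* Fair branches and ticks are exact. Rejection enters an idle loop. By (5), the probability that any instruction fails is at most $10/B_0\le1/100$.

If no earlier instruction has failed, every race has $P+P'\ge1/(2B)$. For loads this uses $k\ge r$. By Lemma 5.8, the current instruction then takes $B^{O(1)}$ expected steps.

If the level never exceeds $\ell^*$, there are fewer than $2^{k(\ell^*+1)}$ instructions. So the expected time until the verdict, or until the end of the first failed instruction, is $2^{O(\ell^*+1)}$. Markov's inequality gives the time bound at a further cost of $1/100$ in probability. $\square$

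**Conclusion.** Let $L\in\mathrm{BPSPACE}(s)$. Since $s(n)>n$, it is decided with error at most $1/10$ by a one-tape machine that uses $O(s(n))$ cells and always halts. This machine never repeats a configuration, because a repetition could be continued forever.

Apply Lemmas 5.9, 5.10 and 5.5. The resulting decoder recognizes $L$ with budget $2^{cs(n)}$, for some $c$, and with error at most $0.13$. This proves Theorem 5.2(2). The argument did not use the constructibility of $s$. $\square$

**Remark on the order of operations.** Theorem 5.2 also holds if a head divides by $Z_i$ after summing the terms $e_j\otimes v_j$, as in Nowak et al. (2026). In Lemma 5.4, the guess $\delta$ becomes unnecessary. In the first layer of Lemma 5.5, use the value $\kappa$ instead of $1$ and rescale the output by $1/\kappa$; the numerator stays finite by (R3). In the second layer, the numerator is $\kappa S$ times the column sum, and division by $S$ gives the same output as before.

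### 5.3. Proof of Corollary 5.3

Part 1 follows from Theorem 5.2 and (1). Part 3 follows from these and the deterministic space hierarchy theorem.

For part 2, the probability of acceptance within a given finite number of steps is a computable dyadic rational. A finite computable budget therefore gives a decidable language. For $t=\infty$, a word belongs to the language exactly when this probability exceeds $1/2$ for some number of steps, so the language is recursively enumerable.

Conversely, a decider has a computable space bound $s(n)>n$, and § 5.2 gives the computable budget $2^{cs(n)}$. A recursively enumerable language has a deterministic recognizer that counts its own steps, and so never repeats a configuration. Lemmas 5.9, 5.10 and 5.5 simulate its whole run correctly with probability at least $0.98$.

For part 4, consider

$$L=\{x\#y:\ x,y\in\{0,1\}^*,\ |x|=|y|,\ x_i=y_i=1\text{ for some }i\}.$$

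It lies in linear space, so a budget $2^{O(n)}$ suffices.

Suppose a decoder recognizes $L$ with a finite budget $t$, and fix $n=2k+1$. Alice runs the algorithm of Lemma 5.4 on $x\#$ and sends its memory to Bob. Bob continues with the $i$-th unit vector as $y$, and learns $x_i$ with error at most $1/3+1/100$. Any such one-way protocol with constant error below $1/2$ needs $\Omega(k)$ bits (Kremer, Nisan & Ron, 1999). Hence $t(n)\ge2^{\Omega(n)}$ for large odd $n$. $\square$

## 6. Main Result 2: The Scope of the Finiteness Bound

### 6.1. Upper Bound for Upward and Ideal Stochastic Rounding

The overflow argument of [A] works when no positive term is absorbed with certainty. It extends to randomized rounding as follows.

**Theorem 6.1.** *Let all operations, including $\exp$, use rounding toward $+\infty$, or let them all use ideal stochastic rounding. Consider an infinity-free decoder in which all $e_j$ and all values that occur are finite. Every language it recognizes with a nondecreasing budget is finite or co-finite.*

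*Proof.* Under either rule, the exponential of a finite score is rounded to a positive number with positive probability. Adding a positive number to a finite partial denominator increases it with positive probability. There are finitely many cases, so each term increases a finite partial denominator with conditional probability at least some $\gamma>0$.

Fewer than $2^p$ increases are possible before the denominator reaches $+\inf$. Therefore

$$\Pr[Z_i\ne+\inf]\le\eta_i:=\Pr[\mathrm{Bin}(i,\gamma)<2^p],\qquad\sum_i\eta_i<\infty.$$

If $Z_i=+\inf$, the head outputs zero. Compare the decoder with the model in which every head always outputs zero. That model is a Markov chain on tokens, started at $\langle\mathrm{sep}\rangle$, and does not depend on $w$. Let $\alpha(t)$ be its probability of accepting within $t$ steps.

The two models can be coupled to agree from position $n+1$ onward, except with probability $O(\sum_{i>n}\eta_i)=o(1)$. So every word of length $n$ is accepted with probability $\alpha(t(n))+o(1)$, uniformly in the word.

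The sequence $\alpha(t(n))$ is nondecreasing, and hence converges. There cannot be both arbitrarily long words accepted with probability at least $2/3$ and arbitrarily long words accepted with probability at most $1/3$. $\square$

Some condition on the budget is needed. A decoder that always accepts at its second step recognizes the words of even length if $t(n)$ is $2$ for even $n$ and $1$ for odd $n$.

### 6.2. Rounding to Nearest

For completeness, we record what happens under the default rule. Both parts of the next proposition rest on phenomena already described by Nowak et al. (2026).

**Proposition 6.2.** *Under any deterministic rule, a decoder with a nondecreasing budget recognizes a regular language. Under rounding to nearest with ties to even, and with $E>m+1$, an infinity-free one-layer decoder recognizes $\Sigma^*a\Sigma^*$ in one step.*

*Proof.* Under a deterministic rule, the vectors in Lemma 5.4 are point masses. They form the state of a finite automaton. The state after $w$ determines the first accepting step $\tau\in\mathbb N\cup\{\infty\}$. For each state, the condition "$\tau$ is finite and $\tau\le t(n)$" is eventually constant in $n$. The language is therefore regular.

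For the second part, use zero scores, with value $1$ on $a$ and $0$ on other tokens. Since $2^m+1$ rounds to $2^m$, the denominator is $\min(n+1,2^m)$. The output is $0$ if $a$ is absent, and lies in $[2^{-m},2^m]$ otherwise. Use this output as the accept logit and $2^{-m-1}$ as a competing logit. $\square$

For $|\Sigma|\ge2$, this language is neither finite nor co-finite. So [A, Theorem 5.2] does not hold under the default IEEE 754 rule.

## 7. Discussions

### 7.1. Where Is the Memory?

Our construction uses both absorption and randomness. Absorption keeps the denominator finite and protects one state of a register while the other is modified. Randomness gives the rounded sum a distribution, which each decoding step can sample without disturbing it.

Ideal stochastic rounding has no certain absorption, and under the hypotheses of Theorem 6.1 it gives only finite and co-finite languages. Rounding to nearest has no randomness, and gives only regular languages. The rule $\mathrm{SR}_r$ lies between these two rules and is far more expressive than either.

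### 7.2. Language Modeling

Sampling the output token does not have the same effect. With deterministic arithmetic, a sampling decoder is a finite Markov chain whose initial state is computed by a finite automaton. The additional memory in § 5 comes from randomness inside a sum that is evaluated repeatedly over the same prefix.

### 7.3. Limitations and Potential Extensions

Theorem 5.2 is exact from exponential budgets upward. For smaller budgets we have the streaming bound of Lemma 5.4, but no matching characterization.

The construction has hand-set weights and large constants, and says nothing about what training finds. It needs left-to-right sums and independent random bits. A finite-state pseudorandom generator is not covered. The cases $r=1$, fp16, and stochastic rounding that truncates $2^rf$ instead of rounding it remain open.

## 8. Conclusion

Under stochastic rounding with finitely many random bits, fixed-precision NoPE decoders with $2^{O(s)}$ decoding steps recognize exactly $\mathrm{BPSPACE}(s)$ (§ 5). Two single-head layers in bf16 suffice, and no increase in depth or width enlarges the class. The finite/co-finite bound holds for upward and ideal stochastic rounding, but does not follow from fixed precision alone (§ 6).
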